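# Large Covariance Estimation at the Boundary of Positive Definiteness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The POET estimator of Fan, Liao and Mincheva (2013) depends on a thresholding constant $C$ that has to clear two bars. For consistency it must exceed an unspecified constant, which depends on the unknown serial dependence. For positive definiteness it must exceed a number $C_{\min}$ computed from the data. We show that the two bars are asymptotically the same. When the dimension is at least the sample size $T$ and at most polynomial in it, there is an explicit critical constant. Above it the estimated idiosyncratic covariance is consistent in spectral norm, and below it the smallest eigenvalue diverges to $-\infty$. The transition occurs where the fullest row retains $T$ entries. The result covers hard, soft and SCAD thresholding, latent factors, and errors with unknown, heterogeneous short-range dependence. As a consequence, every data-driven choice of $C$ between $C_{\min}+\epsilon$ and a slowly growing cap is consistent, including cross-validation.

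## 1 Introduction

Portfolio selection, generalized least squares and large-scale testing all require the covariance matrix of more variables than there are observations. A standard way to make this feasible is the approximate factor model
$$y_t=Bf_t+u_t,\qquad t=1,\dots,T. \tag{1.1}$$
Only $y_t\in\mathbb R^p$ is observed. The vector $f_t$ holds a fixed number $K$ of factors, and the covariance $\Sigma_u=(\sigma_{ij})$ of the errors is sparse. The POET method of Fan, Liao and Mincheva (2013) removes $K$ principal components from the sample covariance and thresholds the remainder, at a level proportional to a constant $C$.

That paper puts two requirements on $C$. Its asymptotic theory needs $C$ to be sufficiently large, with no way of checking whether a given value qualifies. Its practical rule, which follows a suggestion of Fryzlewicz (2013), is to compute the constant $C_{\min}$ beyond which the estimate is positive definite, and to cross-validate over $C\ge C_{\min}+\epsilon$. The purpose of $C_{\min}$ there is to make the estimate usable, and no claim about accuracy is attached to it. We ask whether it has a statistical meaning. *Is $C_{\min}$ already sufficiently large?*

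There are reasons to expect otherwise. Positive definiteness constrains only one end of the spectrum, and the unthresholded matrix is positive semidefinite however inaccurate it is. Moreover, just above $C_{\min}$ a row can contain almost $T$ false entries, whose absolute values add up to almost $\sqrt T$. The usual bound on the spectral norm by absolute row sums then diverges.

Nevertheless the answer is yes, and nothing appreciably smaller will do. We prove that three things set in at the same value of $C$: positive definiteness, consistency in spectral norm, and the retention of fewer than $T$ entries in every row.

The theory of covariance thresholding begins with Bickel and Levina (2008), El Karoui (2008) and Rothman, Levina and Zhu (2009), whose thresholds remove essentially all of the noise. For independent data, Cai and Liu (2011) obtained the constant $C=2$, showed that it cannot be lowered for support recovery, and analysed cross-validation. Chen, Xu and Wu (2013) and Shu and Nan (2019) treated time series, and Zhang and Gao (2026) scale the thresholds by estimated long-run variances. For factor models, Liao (2016) gave a plug-in threshold and a sharper bound on the effect of estimating the factors. In this literature positive definiteness is deduced from consistency, whereas we prove the converse. Deterministic results on when thresholding preserves positivity are mostly negative (Guillot and Rajaratnam, 2012, 2015).

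The closest work on thresholds that let much of the noise through concerns kernel random matrices. Deshpande and Montanari (2016) and Fan and Montanari (2019) bound the norm of a thresholded white sample covariance, and Fernandez and Zhu (2026) treat sparse geometric graphs. In those papers the noise series are independent and identically distributed. Here they may be correlated at all leads and lags, may differ in persistence, and are seen only through principal component residuals.

Section 2 defines the estimator and the critical constant. Section 3 states the main theorems, Section 4 applies them to the choice of threshold, and Section 5 gives examples. Proofs are in the appendix. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The symbol $\|\cdot\|_1$ denotes the $\ell_1$ norm of a vector or the largest absolute row sum of a symmetric matrix. The entrywise product is $\circ$, and $|x|=(|x_i|)$.

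## 2 Thresholding the Principal Orthogonal Complement

### 2.1 POET

Write (1.1) as $Y=BF'+U$, where $Y$ and $U$ are $p\times T$. Let $(\hat\lambda_k,\hat\xi_k)$ be the eigenpairs of $YY'/T$ in decreasing order, and put $\hat\Xi=(\hat\xi_1,\dots,\hat\xi_K)$. The residuals are $\hat U=(I-\hat\Xi\hat\Xi')Y$, and the principal orthogonal complement is $(\hat r_{ij})=\hat U\hat U'/T$. The thresholds are
$$\tau_{ij}=C\hat\theta_{ij}^{1/2}\omega_T,\qquad \hat\theta_{ij}=\frac1T\sum_t(\hat u_{it}\hat u_{jt}-\hat r_{ij})^2,\qquad \omega_T=\frac1{\sqrt p}+\sqrt{\frac{\log p}T}.$$

Let $s$ be an odd function that vanishes on $[0,1)$, satisfies $x-1\le s(x)\le x$ for $x\ge1$, and is Lipschitz on $(1,\infty)$. Put $s_\tau(x)=\tau s(x/\tau)$. The hard, soft, SCAD and adaptive lasso rules all have this form.

The estimator $\hat\Sigma_u(C)=(\hat\sigma_{ij})$ has diagonal entries $\hat r_{ii}$ and off-diagonal entries $s_{\tau_{ij}}(\hat r_{ij})$. The POET estimator of $\Sigma=BB'+\Sigma_u$ is
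$$\hat\Sigma(C)=\sum_{k\le K}\hat\lambda_k\hat\xi_k\hat\xi_k'+\hat\Sigma_u(C).$$
We allow $K=0$, and any consistent estimator may replace $K$. The largest number of entries retained in a row is
$$\hat d(C)=\max_i\#\{j\ne i:|\hat r_{ij}|\ge\tau_{ij}\}.$$

### 2.2 The critical constant

We do not require stationarity, so we define $\Sigma_u=E(UU')/T$. Let
$$z_{ij}=\frac1{\sqrt T}\sum_t(u_{it}u_{jt}-\sigma_{ij}),\qquad v_{ij}=\operatorname{var}(z_{ij}),\qquad \theta_{ij}=\frac1T\sum_tE(u_{it}u_{jt}-\sigma_{ij})^2 .$$
The threshold is scaled by $\theta_{ij}$, whereas the noise has the long-run variance $v_{ij}$. A zero entry therefore survives with probability roughly
$$\pi_{ij}(C)=p^{-C^2\theta_{ij}/(2v_{ij})}.$$
Define
$$d(C)=\max_i\sum_{j\neq i}\pi_{ij}(C),\qquad C_*=\inf\{C\ge0:d(C)\le T\}. \tag{2.1}$$
For comparison, a union bound removes all of the noise once $C$ exceeds $C_0=2\max_{i\ne j}(v_{ij}/\theta_{ij})^{1/2}$. We always have $C_*\le C_0$.

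**Example 2.1.** Let $U$ be Gaussian with $\operatorname{cov}(u_{it},u_{js})=\sigma_{ij}\psi_{ts}$ and $\psi_{tt}=1$. Then $v_{ij}=\nu\theta_{ij}$, where $\nu=T^{-1}\sum_{t,s}\psi_{ts}^2$. Hence
$$C_*^2=2\nu\,\frac{\log(p/T)}{\log p}+o(1),\qquad C_0^2=4\nu .$$
Independent observations have $\nu=1$. An AR(1) with coefficient $\rho$ has $\nu\to(1+\rho^2)/(1-\rho^2)$.

## 3 Asymptotic Properties

### 3.1 Assumptions

Throughout, $M\ge1$ is a constant and $T\to\infty$.

**Assumption 3.1.** The rows $b_i'$ of $B$ satisfy $\|b_i\|\le M$, and $\lambda_{\min}(B'B/p)\ge1/M$. The matrix $F$ is independent of $U$, and $F'F/T\to I_K$ in probability.

**Assumption 3.2.**

(i) $EU=0$ and $U=\Phi(G)$, where $G$ is a standard Gaussian vector of any dimension and $\|\Phi(x)-\Phi(y)\|_F\le M\|x-y\|$.

(ii) Either $\Phi$ is linear, or $\{u_t\}$ is $\ell$-dependent with $\ell\le(\log T)^M$.

(iii) $\theta_{ij}\ge1/M$, and $\operatorname{var}(\sum_{i<j}\Gamma_{ij}z_{ij})\ge M^{-1}\sum_{i<j}\Gamma_{ij}^2$ for all real $\Gamma_{ij}$.

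**Assumption 3.3.** $T\le p\le T^M$, $\lambda_{\min}(\Sigma_u)\ge1/M$ and $\|\Sigma_u\|_1\le M$. For some $q\in[0,1)$, the sparsity measure $m_p=\max_i\sum_j|\sigma_{ij}|^q$, with $0^0=0$, satisfies $m_p\omega_T^{1-q}\to0$.

**Remark 3.1.**

1. Assumption 3.2 holds for every centred Gaussian array whose $pT\times pT$ covariance has eigenvalues bounded away from zero and infinity. This includes stationary Gaussian processes with well-conditioned spectral density matrices. The lagged covariances need not be sparse.
2. The second alternative in (ii) admits nonlinear, skewed and bounded errors.
3. The conditions on $B$ and $\Sigma_u$ are those of Fan, Liao and Mincheva (2013). Ours are stronger in the distribution of $U$, its independence from $F$, and the growth of $p$.

### 3.2 Convergence of the idiosyncratic covariance

The first theorem describes the error for every fixed positive constant, however small.

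**Theorem 3.1.** *Suppose Assumptions 3.1–3.3 hold. For each $\epsilon\in(0,1)$ there is $c>0$ such that, with probability approaching one, for all $C\in[\epsilon,1/\epsilon]$,*
$$T^{-\epsilon}\sqrt{\frac{d(C)}T}-\frac1{\sqrt T}\ \le\ \|\hat\Sigma_u(C)-\Sigma_u\|\ \le\ c\,m_p\omega_T^{1-q}+T^{\epsilon}\left(\sqrt{\frac{1+d(C)}T}+\frac{d(C)}T\right).$$

Thus $d\le T$ false entries in a row cost about $\sqrt{d/T}$. The row-sum bound would charge about $d/\sqrt T$.

### 3.3 The phase transition

**Theorem 3.2.** *Suppose Assumptions 3.1–3.3 hold. For each $\epsilon>0$ there are $c,\beta>0$ such that the following hold with probability approaching one.*

*(i) For all $C\ge C_*+\epsilon$,*
$$\|\hat\Sigma_u(C)-\Sigma_u\|\le c\,m_p(C\omega_T)^{1-q}+T^{-\beta}\qquad\text{and}\qquad\hat d(C)\le T^{1-\beta}.$$

*(ii) For all $C\in[\epsilon,C_*-\epsilon]$,*
$$\lambda_{\min}(\hat\Sigma_u(C))\le-T^{\beta}\qquad\text{and}\qquad\hat d(C)\ge T^{1+\beta}.$$

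**Remark 3.2.**

1. Among fixed positive constants away from $C_*$, there is no range in which the estimator is positive definite but inconsistent.
2. The constant $C_*$ depends on the long-run variances of all pairs of series. The estimator does not even use the order of the dates, yet its smallest eigenvalue locates $C_*$.
3. Both statements hold simultaneously in $C$, so they apply to data-dependent constants.

## 4 Choice of Threshold

### 4.1 The smallest positive definite threshold

Let $\bar C_T\to\infty$ slowly enough that $m_p(\bar C_T\omega_T)^{1-q}\to0$. Define
$$C_{\min}=\sup\{C\in(0,\bar C_T]:\lambda_{\min}(\hat\Sigma_u(C))\le0\},\qquad\sup\emptyset=0 .$$
This is the definition of Fan, Liao and Mincheva (2013), except that the search is capped at $\bar C_T$.

**Corollary 4.1.** *Under Assumptions 3.1–3.3, $C_{\min}-C_*\to0$ in probability. If $\sigma_{ii}-\sum_{j\ne i}|\sigma_{ij}|\ge1/M$ for all $i$, the same holds without the cap.*

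In general the cap is needed, because a very high threshold can destroy the positivity of $\Sigma_u$ itself.

**Example 4.1.** Take independent Gaussian $u_t$ with $\sigma_{ij}=0.85^{|i-j|}$, and use hard thresholding. Here $\theta_{ij}=1+\sigma_{ij}^2$. At $C=0.6/\omega_T$, only entries with $|i-j|\le1$ survive, with probability approaching one. The smallest eigenvalue of the leading $3\times3$ block tends to $1-0.85\sqrt2<0$. So the uncapped $C_{\min}$ is at least $0.6/\omega_T$, and every larger constant estimates $\sigma_{13}=0.7225$ by zero.

### 4.2 Cross-validation and other data-driven rules

**Corollary 4.2.** *Suppose Assumptions 3.1–3.3 hold and fix $\epsilon>0$. For any statistic $\hat C$ that lies in $[C_{\min}+\epsilon,\bar C_T]$ with probability approaching one,*
$$\|\hat\Sigma_u(\hat C)-\Sigma_u\|+\|\hat\Sigma_u(\hat C)^{-1}-\Sigma_u^{-1}\|+\|\hat\Sigma(\hat C)^{-1}-\Sigma^{-1}\|=O_p\big(m_p(\hat C\omega_T)^{1-q}+T^{-\beta}\big)=o_p(1)$$
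*for some $\beta>0$.*

Fan, Liao and Mincheva (2013) did not analyse their cross-validated estimator. Corollary 4.2 shows that it is consistent on the capped range. The proof uses only the constraint $\hat C\ge C_{\min}+\epsilon$. It therefore does not matter that a random split of a time series gives dependent training and validation sets.

## 5 Applications

**Example 5.1 (Default constants).** Let $p=T^\alpha$ in Example 2.1. For independent data, the value $C=0.5$ used in the POET simulations is consistent if $\alpha<8/7$. It gives diverging negative eigenvalues if $\alpha>8/7$. The value $C=2$ is consistent if $\nu(1-1/\alpha)<2$, and fails in the same way if $\nu(1-1/\alpha)>2$. No fixed constant works for all short-memory errors, but $C_{\min}+\epsilon$ does.

**Example 5.2 (Calibration without autocovariances).** In Example 2.1, suppose $p\ge T^{1+\epsilon}$. By Corollary 4.1, $C_{\min}^2\log p/\{2\log(p/T)\}$ consistently estimates $\nu$. Hence
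$$\hat C=(1+\epsilon)\,C_{\min}\sqrt{\frac{2\log p}{\log(p/T)}}=(1+\epsilon)C_0+o_p(1).$$
By (B.5) below, this choice attains the full POET rate $m_p\omega_T^{1-q}$. It needs no bandwidth and no lagged moments.

**Example 5.3 (A persistent minority).** Let the error series be independent and Gaussian. Suppose $p_1\ge2$ of them are AR(1) with a common coefficient, with $\nu$ as in Example 2.1, and the rest are white noise. Then
$$C_*^2=\frac{2\max\{\nu\log(p_1/T),\ \log(p/T)\}}{\log p}+o(1).$$
Two persistent series are enough to raise $C_0$ to $2\sqrt\nu$. They cannot move the limit of $C_*$ unless there are more than $T$ of them.

## 6 Conclusion and Discussion

The smallest constant that makes the thresholded complement positive definite is, asymptotically, the smallest that makes it consistent. The constraint $C\ge C_{\min}+\epsilon$ thus adjusts POET to serial dependence that the method never estimates.

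The result locates the transition only up to $o(1)$, so it does not describe the finite-sample differences between thresholding rules. Just above the transition, convergence can be slower than the optimal rate, as Theorem 3.1 shows. Positive definiteness validates the threshold given the model, and does not test sparsity. We make no claim for long memory or polynomial tails.

# APPENDIX

## A Thresholding the noise

Fix $\epsilon\in(0,1)$ and a small $\zeta>0$. Call a quantity *negligible* if it is $O(T^{-n})$ for every $n$. Write $X\prec Y$ if $|X|\le T^{a\zeta}Y$ outside an event of negligible probability.

The exponent $a$ may change from line to line and may depend on $M,K,s,\epsilon$, but not on $\zeta$. Only finitely many such exponents occur, and $\zeta$ is chosen small relative to them. Constants $c$ may depend on $\zeta$. All bounds are uniform in the indices, in $C\in[\epsilon,1/\epsilon]$, and in the deterministic index sets used below.

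Every variable whose moments we take has all its $L^r$ norms bounded by a fixed power of $T$. Negligible events can therefore be ignored in expectations. We write $U_i\in\mathbb R^T$ for row $i$ of $U$.

Let $g_{ij}=g_{ji}$, $i<j$, be independent standard normal variables, independent of the data. Put
$$w_{ij}=z_{ij}+T^{\zeta-1/2}g_{ij}.$$
The added noise is a device for obtaining smooth densities.

We use two published inequalities. Combining bounds of these two types is a known route to nonlinear matrix concentration; compare Huang and Tropp (2021).

* **Pisier (1986, Theorem 2.2).** Let $H$ be a locally Lipschitz function of a standard Gaussian vector, with values in a finite-dimensional normed space. Let $\dot H$ be its derivative in the direction of an independent copy of that vector. Then $E\|H-EH\|^r\le(\pi/2)^rE\|\dot H\|^r$ for $r\ge1$.
* **Tropp (2012, Theorem 1.5).** A centred jointly Gaussian $p\times p$ matrix $Z$ satisfies $P(\|Z\|\ge x)\le2p\,e^{-x^2/(2\sigma^2)}$, where $\sigma^2=\max(\|EZZ'\|,\|EZ'Z\|)$.

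For a smooth scalar function $H(U,g)$, Pisier's inequality and Assumption 3.2(i) give
$$\|H-EH\|_{L^r}\le c_r\big\|\,\|\nabla H\|\,\big\|_{L^r}. \tag{A.1}$$

**Lemma A.1.**

*(i) $\max_{i,t}|u_{it}|\prec1$, and $\|U'x\|\prec\sqrt T\|x\|+\|x\|_1$ simultaneously for all $x\in\mathbb R^p$.*

*(ii) Let $H$ be a smooth function of $(w_{ij})_{i<j}$. Let $\Gamma$ be the symmetric matrix of its partial derivatives, with rows $\Gamma_i$ and zero diagonal. Then*
$$\|\nabla H\|^2\prec\|\Gamma\|_F^2+T^{-1}\sum_i\|\Gamma_i\|_1^2 .$$

*(iii) The covariance matrix of any collection of distinct $z_{ij}$, $i<j$, has eigenvalues in $[1/M,2M^3]$.*

*Proof.* (i) By Gaussian concentration, $x'Uy$ is sub-Gaussian with parameter $M$ for unit vectors $x,y$. This gives the first claim. A union bound over nets gives $\|U'x\|\le c\sqrt{T\log p}\,\|x\|$ for all $x$ with at most $T$ nonzero coordinates, outside a negligible event. Split a general $x$ into blocks of $T$ coordinates in decreasing order of magnitude. The norms of the blocks sum to at most $\|x\|+\|x\|_1/\sqrt T$.

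(ii) The squared gradient in $(U,g)$ equals $T^{-1}\sum_i\|U'\Gamma_i\|^2+T^{2\zeta-1}\sum_{i<j}\Gamma_{ij}^2$. Apply (i).

(iii) The lower bound is assumed. By the Gaussian Poincaré inequality, $\operatorname{var}(\sum_{i<j}\Gamma_{ij}z_{ij})\le M^2\operatorname{tr}(\Gamma\Sigma_u\Gamma)\le M^3\|\Gamma\|_F^2$. ∎

The $\theta_{ij}$ are bounded, by sub-Gaussianity. So $\theta_{ij}/(2v_{ij})$ is bounded above, and is at least $\kappa=1/(4M^4)$. In particular $C_*$ and $C_0$ are bounded, and
$$d(C+\epsilon)\le T^{-\kappa\epsilon^2}d(C)\qquad\text{for all }C\ge0. \tag{A.2}$$

The next lemma is a local limit theorem, proved by Cramér's method of exponential tilting.

**Lemma A.2.** *Fix $k$. Let $w$ be a vector of $k$ distinct $w_{ij}$, and let $V$ be the covariance of the corresponding vector $z$. Outside a negligible event, $w$ lies in the cube $[-\log T,\log T]^k$ and equals a random vector whose density $f$ has these properties:*

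*(i) each partial derivative of $f$, of any fixed order, is bounded by a constant;*

*(ii) $|f-\varphi_V|\le T^{\zeta-1/2}\varphi_V$ on the cube, where $\varphi_V$ is the $\mathcal N(0,V)$ density.*

*Proof.* Let $\Lambda$ denote a power of $\log T$, and put $R=T^{(1-\zeta)/2}$. We first show that, for $\xi\in\mathbb C^k$ with $\|\xi\|\le2R$,
$$Ee^{\xi'z}=\exp\{\xi'V\xi/2+O(\Lambda T^{-1/2}(1+\|\xi\|^3))\}. \tag{A.3}$$

If $\Phi$ is linear, then $\xi'z=G'SG-\operatorname{tr}S$ for a symmetric $S$ of rank at most $2kT$ and norm at most $c\|\xi\|/\sqrt T$. The logarithm of the left side of (A.3) is $\sum_{n\ge2}2^{n-1}\operatorname{tr}(S^n)/n$, which gives (A.3).

In the $\ell$-dependent case, first truncate each $u_{it}$ at $\log T$. This changes $z$ on a negligible event, and changes its first two moments negligibly. We prove (A.3) for the truncated vector.

Féray, Méliot and Nikeghbali (2016, Chapter 9) prove the following. A sum of $T$ variables bounded by $b$, with a dependency graph of maximal degree $D$, has $n$th cumulant at most $2^{n-1}n^{n-2}T(D+1)^{n-1}b^n$ in absolute value. Hence the term of degree $n$ in the cumulant series of $z$ is at most $T(\Lambda\|\xi\|/\sqrt T)^n$ for real $\xi$. Polarization extends this to complex $\xi$ at the cost of a factor $(2e)^n$. Summing over $n\ge3$ gives (A.3).

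Chernoff's bound and (A.3) now confine $w$ to the cube. For $x$ in the cube, put $\lambda=V^{-1}x$. Fourier inversion gives
$$f(x)=(2\pi)^{-k}\int_{\mathbb R^k}e^{-(\lambda+\mathrm iy)'x}\,Ee^{(\lambda+\mathrm iy)'w}\,dy .$$
After division by $e^{-x'V^{-1}x/2}$, the integrand behaves as follows.

* For $\|y\|\le\log T$, it equals $e^{-y'Vy/2}(1+O(\Lambda/\sqrt T))$, by (A.3).
* For $\|y\|\le R$, its modulus is at most $ce^{-y'Vy/4}$, by (A.3).
* For $\|y\|>R$, its modulus is at most $c\exp(-T^{2\zeta-1}\|y\|^2/2)$. This follows from (A.3) at $\xi=\lambda$ and the added Gaussian noise.

Since $T^{2\zeta-1}R^2=T^\zeta$, the region $\|y\|>\log T$ contributes a negligible amount. This proves (ii). With $\lambda=0$, the same bounds show that the modulus of the characteristic function, times any fixed power of $\|y\|$, has bounded integral. This proves (i). ∎

Now fix $C\in[\epsilon,1/\epsilon]$. Write $\pi_{ij}=\pi_{ij}(C)$ and
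$$h_{ij}=C\theta_{ij}^{1/2}\sqrt T\omega_T=C\sqrt{\theta_{ij}\log p}+O(1).$$
Define two graphs without loops by
$$A_{ij}=1\{|w_{ij}|>(1-2\zeta)h_{ij}\},\qquad A^+_{ij}=1\{|w_{ij}|>(1+2\zeta)h_{ij}\}.$$

**Lemma A.3.**

*(i) For deterministic $\alpha_j\in[0,1]$, with sums over $j\ne i$,*
$$\sum_j\alpha_jA_{ij}\prec1+\sum_j\alpha_j\pi_{ij},\qquad\sum_j\alpha_j\pi_{ij}\prec1+\sum_j\alpha_jA^+_{ij}.$$

*(ii) There is an integer $k_0$, depending only on $M$ and $\epsilon$, with the following property. With probability at least $1-p^{-3}$, every set of $n$ vertices spans at most $cn^{2-1/k_0}$ edges of $A$, for all $n$.*

*Proof.* (i) Let $l_j=(1-2\zeta)h_{ij}$ for the first claim, and $l_j=(1+2\zeta)h_{ij}+1$ for the second. With $\lambda=\log^2T$, put
$$\psi_j(x)=\frac1{1+e^{\lambda(l_j-x)}}+\frac1{1+e^{\lambda(l_j+x)}},\qquad H=\sum_j\alpha_j\psi_j(w_{ij}).$$
Then $|\psi_j'|\le\lambda\psi_j$ and
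$$\tfrac12\,1\{|x|>l_j\}\le\psi_j(x)\le2\cdot1\{|x|>l_j-1\}+2e^{-\lambda}. \tag{A.4}$$
By Lemma A.2(ii), $E\psi_j(w_{ij})$ is within a factor $T^{a\zeta}$ of $\pi_{ij}$.

Lemma A.1(ii) gives $\|\nabla H\|\prec H^{1/2}+H/\sqrt T$. So (A.1) yields
$$\|H-EH\|_{L^r}\le T^{a\zeta}\big(1+\|H\|_{L^r}^{1/2}+\|H\|_{L^r}/\sqrt T\big)$$
for every fixed $r\ge2$. Solving this inequality gives $\|H\|_{L^r}\le2EH+cT^{2a\zeta}$. Markov's inequality then gives $H-EH\prec1+(EH)^{1/2}+EH/\sqrt T$. Thus $H\prec1+EH$ and $EH\prec1+H$, and both claims follow from (A.4).

(ii) For $\zeta\le1/4$, an edge of $A$ requires $w_{ij}^2\ge\epsilon^2\log p/(4M)$. By Lemmas A.1(iii) and A.2(ii), a given copy of the complete bipartite graph $K_{k,k}$ is present with probability at most $c_kp^{-k^2\epsilon^2/(32M^4)}$. There are at most $p^{2k}$ copies. For a suitable $k=k_0$, none is present with probability at least $1-p^{-3}$. A graph on $n$ vertices with no $K_{k,k}$ has at most $c_kn^{2-1/k}$ edges (Kővári, Sós and Turán, 1954). ∎

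Fix a deterministic set $J\subset\{1,\dots,p\}$, and put
$$d_J=1+\max_{i\in J}\sum_{j\in J\setminus\{i\}}\pi_{ij}.$$
By Lemma A.3(i), the degrees of $A$ within $J$ are $\prec d_J$.

We split the thresholding function into a smooth part and an oscillating part. Let $\delta=T^{-\zeta}$, and fix integers $n\ge(M+3)/(2\zeta)$ and $L\ge(2n+1)M/\zeta$. Let $\mathcal K$ be a smooth even function supported on $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,L$. Write $\bar\phi$ for the convolution of $\phi$ with $\delta^{-1}\mathcal K(\cdot/\delta)$. The matrices in the next two lemmas are indexed by $J$ and have zero diagonal.

**Lemma A.4.** *Let $\phi_{ij}=\phi_{ji}$ be deterministic functions bounded by $\log T$. Suppose $\phi_{ij}-\bar\phi_{ij}$ vanishes for $|x|\le(1-2\zeta)h_{ij}$. Then $Z=((\phi_{ij}-\bar\phi_{ij})(w_{ij}))$ satisfies $\|Z\|\le T^{a\zeta}\sqrt{d_J}$ with probability at least $1-T^{-3}$.*

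*Proof.* Expand $E\operatorname{tr}Z^{2n}$ over closed walks of length $2n$ in $J$.

Suppose a walk uses some edge exactly once. Let $f$ be the density in Lemma A.2 for its distinct edges. In the coordinate of that edge, move the convolution from $\phi$ to $f$. By Taylor's theorem and Lemma A.2(i), $f$ differs from its convolution by at most $c\delta^L$. Both have negligible absolute integral outside the cube enlarged by one. The walk therefore contributes at most $\delta^L$ times a power of $\log T$. There are at most $p^{2n}$ such walks, so together they contribute at most one.

Every other walk has at most $n$ distinct edges, and so at most $n+1$ vertices. Its product is at most $(c\log T)^{2n}$ in absolute value, and vanishes unless all its edges belong to $A$. A graph with degrees at most $D\ge1$ contains at most $c_npD^n$ such walks.

Hence $E\operatorname{tr}Z^{2n}\le p\,(T^{a\zeta}d_J)^n$. Since $(pT^3)^{1/(2n)}\le T^\zeta$, Markov's inequality completes the proof. ∎

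**Lemma A.5.** *The matrix $N=T^{-1/2}(\bar s_{h_{ij}}(w_{ij}))$ satisfies $\|N\|\prec\sqrt{d_J/T}+d_J/T$.*

*Proof.* The function $\bar s_{h_{ij}}$ is odd and vanishes for $|x|<h_{ij}-\delta$. Its Gaussian integral over the cube is zero, so Lemma A.2(ii) gives $EN_{ij}\prec\pi_{ij}/T$. Thus $\|EN\|\prec d_J/T$.

For the fluctuation we use Pisier's inequality. Put $D_{ij}=\bar s_{h_{ij}}'(w_{ij})$ for distinct $i,j\in J$, and zero otherwise. Since $|s_h(x)-x|\le h$, we have $|D_{ij}|\le(1+ch_{ij}/\delta)A_{ij}\prec A_{ij}$. The derivative of $N$ is
$$\dot N=T^{-1}D\circ(U\dot U'+\dot UU')+T^{\zeta-1}D\circ\dot g .$$
The last term has norm $\prec d_J/T$, by its row sums.

Given $(G,g)$, the array $\dot U$ is centred Gaussian with covariance at most $M^2I$. Adding an independent centred Gaussian array can only increase the moments of a norm. So we may replace $\dot U$ by $M$ times an array of independent standard normal variables.

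For such a standard array, let $Z=D\circ(U\dot U')$, and take expectations given $(G,g)$. The matrix $EZ'Z$ is diagonal, with entries $\sum_iD_{ij}^2\|U_i\|^2\prec Td_J$. By Lemma A.1(i) and the degree bound, for all $y$,
$$y'(EZZ')y=\sum_j\|U'(D_j\circ y)\|^2\prec(T+d_J)\sum_j\|D_j\circ y\|^2\prec(T+d_J)\,d_J\|y\|^2 .$$
Tropp's inequality bounds each fixed $L^r$ norm of $\|Z\|/T$ by $T^{a\zeta}(\sqrt{d_J/T}+d_J/T)$. Pisier's and Markov's inequalities finish the proof. ∎

## B Proofs for Section 3

We condition on $F$, and may assume $\|F'F/T-I_K\|\le1/2$. Put $\Delta_T=m_p\omega_T^{1-q}$, so that $\sum_j\min(|\sigma_{ij}|,\omega_T)\le\Delta_T$.

### B.1 Preliminary lemmas

A row may retain nearly $T$ entries. We therefore need the effect of estimating the factors to be nearly $1/T$ in each entry.

**Lemma B.1.** *$\hat r_{ij}-U_i'U_j/T\prec T^{-1}$ and $\hat\theta_{ij}-\theta_{ij}\prec T^{-1/2}$.*

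*Proof.* For fixed unit vectors $x,y$, (A.1) gives
$$x'(UU'/T-\Sigma_u)y\prec T^{-1/2}. \tag{B.1}$$
Let $\Xi=B(B'B)^{-1/2}$. Let $P$ project onto the columns of $F$, and let $\hat P$ project onto the $K$ leading right singular vectors of $Y$. The nonzero singular values of $BF'$ are of order $\sqrt{pT}$, and $\|U\|\prec\sqrt p$ by Lemma A.1(i). Wedin's (1972) theorem bounds the change in each singular projection by a constant times the ratio of these quantities. Thus
$$\|\hat P-P\|+\|\hat\Xi\hat\Xi'-\Xi\Xi'\|\prec T^{-1/2}.$$
Since $\|PU_i\|\prec1$ and $\|U_i\|\prec\sqrt T$, it follows that $\|\hat PU_i\|\prec1$ and $\|(I-\hat P)F\|\prec1$. Therefore
$$\hat U_i-U_i=(I-\hat P)Fb_i-\hat PU_i$$
has norm $\prec1$. For the first claim it remains to show that $\|U_j'(I-\hat P)F\|\prec1$.

From $(I-\hat P)Y'\hat\Xi=0$ we obtain
$$(I-\hat P)F=-(I-\hat P)U'\hat\Xi(B'\hat\Xi)^{-1},\qquad\|(B'\hat\Xi)^{-1}\|\prec p^{-1/2}.$$
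Moreover,
$$U_j'(I-\hat P)U'\hat\Xi=e_j'UU'\Xi\Xi'\hat\Xi+U_j'U'(I-\Xi\Xi')\hat\Xi-U_j'\hat PU'\hat\Xi .$$
The last two terms have norm $\prec\sqrt p$ by the bounds above. The rows of $\Xi$ are $O(p^{-1/2})$ and $\|\Sigma_u\|_1\le M$. So by (B.1), the first term has norm $\prec T/\sqrt p+\sqrt T\le2\sqrt p$. This proves the first claim.

Next, $\hat\theta_{ij}=T^{-1}\|\hat U_i\circ\hat U_j\|^2-\hat r_{ij}^2$. We have $\|\hat U_i\circ\hat U_j-U_i\circ U_j\|\prec1$, because $\|\hat U_i-U_i\|\prec1$ and $\max|u_{it}|\prec1$. By (A.1), $T^{-1}\|U_i\circ U_j\|^2$ differs from its mean $\theta_{ij}+\sigma_{ij}^2$ by $\prec T^{-1/2}$. Together with (B.1), this gives the second claim. ∎

Keep $C$ and $J$ fixed, and put $\mu_{ij}=\sqrt T\sigma_{ij}$. From now on, $\tau_{ij}$ and $\hat\sigma_{ij}$ refer to any constant $C'$ with $|C'-C|\le1/T$. By Lemma B.1 there is a deterministic $\eta\prec T^{-1/2}$ such that, outside a negligible event, for all such $C'$ and all $i\ne j$,
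$$|\sqrt T\hat r_{ij}-\mu_{ij}-w_{ij}|+|\sqrt T\tau_{ij}-h_{ij}|\le\eta . \tag{B.2}$$
Since $|s_\tau(x)-x|\le\tau$, this implies
$$|\sqrt T(\hat\sigma_{ij}-\sigma_{ij})-w_{ij}|\le h_{ij}+\eta . \tag{B.3}$$

**Lemma B.2.** *With probability $1-O(T^{-3})$, for all $|C'-C|\le1/T$ and all $x$ supported on $J$,*
$$|x'(\hat\Sigma_u(C')-\Sigma_u-N)x|\le\big(c\Delta_T+T^{a\zeta}\sqrt{d_J/T}\big)\|x\|^2+T^{a\zeta-1}\,|x|'A|x| .$$

*Proof.* The diagonal errors are $\prec T^{-1/2}$. For $i\ne j$, put
$$\eta_{ij}=\eta+|\mu_{ij}|\,1\{|\mu_{ij}|\le\zeta h_{ij}\},\qquad W_{ij}=1\big\{\big||w_{ij}|-h_{ij}\big|\le\eta_{ij}\big\}.$$
We claim that
$$|\sqrt T(\hat\sigma_{ij}-\sigma_{ij})-s_{h_{ij}}(w_{ij})|\le c\min(|\mu_{ij}|,h_{ij})+c\log T\,(\eta A_{ij}+W_{ij}). \tag{B.4}$$

By (B.3) the left side is at most $3h_{ij}$. This settles the cases $|\mu_{ij}|>\zeta h_{ij}$ and $W_{ij}=1$. Otherwise, by (B.2), $\sqrt T\hat r_{ij}$ and $w_{ij}$ lie on the same side of their respective thresholds. If both are inside, the left side equals $|\mu_{ij}|$. If both are outside, they have the same sign and $A_{ij}=1$. In that case we use $|w_{ij}|\le\log T$ and
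$$|s_{h'}(x')-s_h(x)|\le c|x'-x|+c(x/h)|h'-h|\qquad(x>h,\ x'>h').$$
This proves (B.4). After division by $\sqrt T$, its first term has row sums at most $c\Delta_T$.

Apply Lemma A.4 with $\phi_{ij}(x)=s_{h_{ij}}(x)-x$. Convolution preserves linear functions, so $T^{-1/2}(s_{h_{ij}}(w_{ij}))$ is within $T^{a\zeta}\sqrt{d_J/T}$ of $N$ in norm.

Apply Lemma A.4 again, with $\phi_{ij}$ the indicator function that defines $W_{ij}$. On $J\times J$ this gives $\|W-\bar W\|\le T^{a\zeta}\sqrt{d_J}$, where $\bar W_{ij}=\bar\phi_{ij}(w_{ij})$. Also
$$|\bar W_{ij}|\le c\min(1,\eta_{ij}/\delta)A_{ij}\prec(T^{-1/2}+\alpha_{ij})A_{ij},\qquad\alpha_{ij}=\min(1,|\mu_{ij}|).$$
Finally, Lemma A.3(i) and $\pi_{ij}\le T^{-\kappa\epsilon^2}$ give
$$T^{-1/2}\sum_j\alpha_{ij}A_{ij}\prec T^{-1/2}+T^{-\kappa\epsilon^2}\Delta_T .$$
For small $\zeta$, the factor $T^{-\kappa\epsilon^2}$ absorbs the factors $T^{a\zeta}$. Multiply (B.4) by $|x_ix_j|/\sqrt T$ and sum to obtain the lemma. ∎

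### B.2 Proof of Theorem 3.1

Take $J=\{1,\dots,p\}$, so that $d_J=1+d(C)$ and $\|A\|\prec d_J$. For small $\zeta$, Lemmas A.5 and B.2 give the upper bound.

By (B.3), $A^+_{ij}=1$ implies $|\hat\sigma_{ij}-\sigma_{ij}|\ge T^{-1/2}$. By Lemma A.3(i), the row attaining $d(C)$ has at least $T^{-a\zeta}d(C)-1$ such entries. The Euclidean norm of that row gives the lower bound.

Both bounds hold for all $|C'-C|\le1/T$ with probability $1-O(T^{-3})$, and $d(C')/d(C)\to1$ uniformly. A union bound over a grid of $O(T)$ values of $C$ completes the proof. ∎

### B.3 Proof of Theorem 3.2

We may take $\epsilon$ small enough that $C_0+\epsilon\le1/\epsilon$.

*Row counts.* Each row has at most $cm_p\omega_T^{-q}\le\sqrt T$ entries with $|\mu_{ij}|>\zeta h_{ij}$. By (B.2), any other entry is retained if $A^+_{ij}=1$ and discarded if $A_{ij}=0$. Lemma A.3(i) gives, uniformly on $[\epsilon,1/\epsilon]$,
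$$T^{-a\zeta}d(C)-2\sqrt T\le\hat d(C)\le T^{a\zeta}d(C)+2\sqrt T .$$
By (A.2), $d(C)\le T^{1-\kappa\epsilon^2}$ in case (i), and $d(C)\ge T^{1+\kappa\epsilon^2}$ in case (ii). Since $\hat d$ is nonincreasing, both claims about $\hat d$ follow.

*Part (i).* For $C\le1/\epsilon$, apply Theorem 3.1 with a smaller value of its parameter.

For $C\ge C_0+\epsilon$ the argument of Bickel and Levina (2008) applies. Lemmas A.2 and B.1 and a union bound give $|\hat r_{ij}-\sigma_{ij}|\le(1-c')\tau_{ij}$ for some $c'>0$, all $i\ne j$ and all such $C$, with probability approaching one. An entry with $|\sigma_{ij}|<c'\tau_{ij}$ is then set to zero, and any other entry has error at most $2\tau_{ij}$. The diagonal errors are $O_p(\omega_T)$ uniformly, by Gaussian concentration of $\|U_i\|$ and Lemma B.1. Hence, with probability approaching one,
$$\|\hat\Sigma_u(C)-\Sigma_u\|_1\le c\,m_p(C\omega_T)^{1-q}\qquad\text{for all }C\ge C_0+\epsilon . \tag{B.5}$$

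*Part (ii).* Fix $C\in[\epsilon,C_*-\epsilon]$, and let $\gamma=\min\{\kappa\epsilon^2/2,\,1/(8k_0)\}$. This number does not depend on $\zeta$. We construct a negative direction from one row of a suitable principal submatrix.

*Step 1: the submatrix.* Choose $J$ minimal under inclusion subject to
$$\max_{i\in J}\sum_{j\in J\setminus\{i\}}\pi_{ij}\ge T^{1+2\gamma},$$
and let $i$ attain the maximum. Such a set exists because $d(C)\ge T^{1+2\gamma}$. Deleting one vertex lowers any other row sum by at most one, so minimality gives $d_J\le T^{1+2\gamma}+2$. By Lemma A.5, $\|N\|\prec T^{2\gamma}$.

*Step 2: the test vector.* Let $\chi_j$ be a smooth, odd, nondecreasing function with $|\chi_j'|\le1$. Take it equal to $0$ on $[0,(1+\zeta)h_{ij}]$ and to $1$ on $[(1+2\zeta)h_{ij},\infty)$. Put
$$x_j=T^{-1/2}\chi_j(w_{ij})\quad\text{for }j\in J\setminus\{i\},\qquad x_j=0\quad\text{otherwise}.$$
Then $\|x\|\prec T^\gamma$. By (B.3), whenever $x_j\ne0$, the error $\hat\sigma_{ij}-\sigma_{ij}$ has the sign of $x_j$ and modulus at least $T^{-1/2}$. So for small $\zeta$, Lemma A.3(i) gives
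$$e_i'\hat\Sigma_u(C')x\ \ge\ \frac1T\sum_{j\in J}A^+_{ij}-M\|x\|\ \ge\ T^{2\gamma-a\zeta}. \tag{B.6}$$

*Step 3: the quadratic form.* Let $\Theta=\sum_{j,l\in J}A_{ij}A_{il}A_{jl}$, which is twice the number of edges among the neighbours of $i$ in $J$. By Lemma A.3,
$$\Theta\le T^{a\zeta}d_J^{\,2-1/k_0}\le T^{2+a\zeta}$$
with probability $1-O(p^{-3})$. Since $\Theta\le p^2$ always, we also have $E\Theta\prec T^2$. Now consider
$$Q=x'Nx=T^{-3/2}\sum_{\substack{j,l\in J\setminus\{i\}\\ j\ne l}}\chi_j(w_{ij})\,\chi_l(w_{il})\,\bar s_{h_{jl}}(w_{jl}).$$
Each summand is an odd function of $(w_{ij},w_{il},w_{jl})$. It therefore integrates to zero over the cube against any centred Gaussian density. It is $O(\log T)$ on the cube, and vanishes unless $A_{ij}A_{il}A_{jl}=1$. Lemma A.2(ii), which also gives $\varphi_V\le2f$ on the cube, yields
$$EQ\prec T^{-2}(1+E\Theta)\prec1 .$$

The partial derivatives of $Q$ are
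$$\Gamma_{jl}=2T^{-1/2}x_jx_lD_{jl},\qquad\Gamma_{ij}=2T^{-1/2}\chi_j'(w_{ij})(Nx)_j ,$$
with $D$ as in Lemma A.5. They are supported on the edges of $A$ within $J$, and $\|\Gamma\|_F\prec T^{3\gamma-1/2}$. By Lemma A.1(ii),
$$\|\nabla Q\|\prec(1+d_J/T)^{1/2}\|\Gamma\|_F\prec T^{4\gamma-1/2}\le1 .$$
Hence $Q\prec1$, by (A.1). Since $|x|'A|x|\le\Theta/T$, Lemma B.2 now gives, with probability $1-O(T^{-3})$,
$$x'\hat\Sigma_u(C')x\le T^{3\gamma+a\zeta}. \tag{B.7}$$

*Step 4: conclusion.* Let $y=e_i-T^{-3\gamma/2}x$, and take $\zeta$ so small that $a\zeta\le\gamma/8$. Then $1\le\|y\|^2\le2$. By (B.6), (B.7) and $\hat r_{ii}\le2M$,
$$y'\hat\Sigma_u(C')y\le2M-2T^{3\gamma/8}+T^{\gamma/8}.$$
So $\lambda_{\min}(\hat\Sigma_u(C'))\le-T^{\gamma/4}$ for all $|C'-C|\le1/T$, with probability $1-O(T^{-3})$. A union bound over a grid completes the proof. ∎

## C Proofs for Section 4

**Proof of Corollary 4.1.** Fix $\epsilon>0$. With probability approaching one, Theorem 3.2(i) makes $\hat\Sigma_u(C)$ positive definite on $[C_*+\epsilon,\bar C_T]$. If $C_*\ge2\epsilon$, part (ii) shows that it is not positive definite at $C_*-\epsilon$. Hence $|C_{\min}-C_*|\le2\epsilon$.

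For $C\ge C_0+\epsilon$, each $|\hat\sigma_{ij}|$ is at most the modulus of the hard-thresholded entry at $C_0+\epsilon$. By (B.5) for that rule,
$$\sum_{j\ne i}|\hat\sigma_{ij}|\le\sum_{j\ne i}|\sigma_{ij}|+o_p(1),$$
uniformly in $i$ and $C$. Under the additional condition, $\hat\Sigma_u(C)$ is therefore strictly diagonally dominant for all such $C$, and the cap has no effect. ∎

**Proof of Corollary 4.2.** By Corollary 4.1, $\hat C\ge C_*+\epsilon/2$ with probability approaching one. Theorem 3.2(i) bounds the first term. The second follows because $\lambda_{\min}(\Sigma_u)\ge1/M$.

For the third, put $\Omega=\Sigma_u^{-1}$. The Woodbury formula gives, in spectral norm,
$$\Sigma^{-1}=\Omega-\Omega\Xi(\Xi'\Omega\Xi)^{-1}\Xi'\Omega+O(1/p).$$
The same expansion holds for $\hat\Sigma(\hat C)^{-1}$, with $\hat\Xi$ and $\hat\Sigma_u(\hat C)^{-1}$, because $\hat\lambda_K$ is of order $p$. The leading expression is unchanged by rotating the columns of $\Xi$, and is Lipschitz in $(\Omega,\Xi)$ while $\Omega$ is well conditioned. Since $\|\hat\Xi\hat\Xi'-\Xi\Xi'\|\prec T^{-1/2}$, the result follows. ∎
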